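# Social Optima with an Informed Leader in Mean Field Linear Quadratic Control: The Exact Price of Linear Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a finite-horizon linear quadratic Gaussian team with one leader and $N$ followers. The leader has full information. Each follower observes its own initial state, its own noise and a common noisy linear output. The leader's control therefore both steers the system and informs the followers. We assume that the matrices through which this control and the leader's noise enter, and the leader's control weight, are constant in time. They determine a ratio $\varrho\in[1,\infty]$ of two signal-to-noise ratios. As $N\to\infty$, the best linear strategies cost at most $\varrho$ times the optimum over all nonlinear, history-dependent strategies. No smaller factor is valid for all choices of the remaining, possibly time-varying, coefficients. Thus linear strategies are asymptotically optimal for all such choices if and only if $\varrho=1$. In that case the limiting social optimum is computed from explicit convex programs, and it is approached by linear decentralized strategies with rapidly modulated gains.

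## Introduction

Mean field social optimization looks for strategies that use little information and nearly minimize the total cost of a large population. In the linear quadratic (LQ) case, such strategies are obtained from Riccati equations and are compared with the centralized optimum [12, 14]. Teams with a major agent are treated in [13].

In a leader-follower model, one agent commits to its strategy first. Moon and Başar [20] considered selfish followers. Huang, Wang and Xie [11] considered a leader and followers with a common social cost, and constructed asymptotically optimal decentralized strategies. One of their motivating examples is a machine whose main part passes information to its minor parts. In their model, however, every follower observes the initial state and the noise to which the leader's control is adapted. The leader then has no private information to pass on. Partially observed or privately informed major players have been studied in noncooperative games [4, 5].

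When the leader does have private information, the team has a nonclassical information pattern. Linear strategies are optimal in partially nested teams [10], but Witsenhausen [25] showed that they can fail once one controller affects what another learns. They can even be worse than the optimum by an unbounded factor [19]. For this example, lattice strategies are known to be optimal within a constant factor [9].

The positive results closest to ours are of three kinds.

1. Linear coding is optimal for certain scalar Gaussian sources and plants communicating over a dedicated Gaussian channel [1, 2], [18, Chapter 16].
2. For vector plants, log-determinant programs give the least directed information compatible with a prescribed LQ cost [21, 22]. A continuous-time sensor design version appears in [23].
3. If the informed controller can shift every noise component at a cost proportional to relative entropy, the problem becomes a risk-seeking exponential control problem. Its solution is linear [3, 24].

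Chen and Gündüz [6] recently designed schemes in which a leader communicates a target to a follower through the plant itself. To our knowledge, no earlier result determines the optimum over nonlinear strategies for a general multivariable plant that also serves as the channel.

In this paper we take the dynamics and costs of [11] and replace the followers' observation of the leader's noise by an output $Y$. Let $g$ be the largest signal-to-noise ratio that the leader can produce in $Y$ with unit control cost. Let $\gamma\ge g$ be the same quantity for the pair formed by $Y$ and the leader's state. Put $\varrho=\gamma^2/g^2$. We work on a finite horizon with Gaussian initial states, and the matrices defining $g$ and $\gamma$ are constant. The contributions are as follows.

- **A bound against all strategies.** As $N\to\infty$, linear strategies are within the factor $\varrho$ of the optimum. The bound also holds for the excess over the centralized cost (Theorem 5.2).
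- **An exact solution when $\varrho=1$.** The limiting optimum is then a limit of values of convex programs, and we give strategies that approach it. This covers every model in which the followers observe, with nondegenerate noise, the components of the leader's state on which its control acts, the other components being driven by independent noise. No smallness or solvability condition is needed.
- **Sharpness.** For every choice of the constant matrices, the worst ratio over the remaining coefficients is exactly $\varrho$ (Theorem 5.3). The extremal examples have piecewise constant coefficients. The mechanism in Witsenhausen's example corresponds to $g=0$.

The reason is a comparison of two prices. A nonlinear strategy can reduce the followers' estimation error by making their filter gain random. We prove that such a reduction costs at least $\gamma^{-2}$ per unit of log-determinant. A linear strategy can buy the same reduction at the price $g^{-2}$ by modulating its gain rapidly.

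The model describes, for instance, a dominant firm that alone observes demand while small firms infer it from the firm's visible output. It also describes a lead vehicle that alone knows the route.

Section 1 formulates the problem. Section 2 reduces it to a signaling problem, and Section 3 bounds that problem from below. Section 4 proves convexity. Section 5 gives the strategies and the main theorems. Section 6 contains examples, and Section 7 concludes. Two proofs are placed in the appendices.

*Notation.* We write $|x|_M^2=x^TMx$, $\|M\|$ for the operator norm, and $(a;b)$ for vertical stacking. A superscript $(N)$ denotes the average over the followers. Time integrals without limits are over $[0,T]$.

## 1. Problem formulation

The leader's state $x_0$ and the followers' states $x_1,\dots,x_N$ take values in $\mathbb R^n$, and the controls take values in $\mathbb R^m$. They satisfy

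$$
\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0x^{(N)}]dt+D_0^1dV+D_0^2dW,& x_0(0)&=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Cx^{(N)}+Fx_0]dt+DdW_i,& x_i(0)&=\xi_i .
\end{aligned}\tag{1.1}
$$

Here $V,W,W_1,\dots,W_N$ are standard Brownian motions, and $(V,W)$ is the leader's noise. All agents observe the $\mathbb R^k$-valued output

$$
dY=[H_0x_0+H_1x^{(N)}+H_2u_0]dt+dW,\qquad Y(0)=0. \tag{1.2}
$$

The individual costs are

$$
\begin{aligned}
\mathcal J_0&=\mathbb E\Big\{\int\big(|x_0-\Theta_0x^{(N)}-\eta_0|_{Q_0}^2+|u_0|_{R_0}^2\big)dt+|x_0(T)-\hat\Theta_0x^{(N)}(T)-\hat\eta_0|_{G_0}^2\Big\},\\
\mathcal J_i&=\mathbb E\Big\{\int\big(|x_i-\Theta x^{(N)}-\Theta_1x_0-\eta|_Q^2+|u_i|_R^2\big)dt\\
&\qquad\quad+|x_i(T)-\hat\Theta x^{(N)}(T)-\hat\Theta_1x_0(T)-\hat\eta|_G^2\Big\}.
\end{aligned}
$$

For a fixed $\alpha>0$, the social cost per follower is $\mathcal J=\alpha\mathcal J_0+\frac1N\sum_{i=1}^N\mathcal J_i$. We make three assumptions.

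**(A1)** All coefficients are deterministic, measurable, bounded and independent of $N$. The matrices $Q_0,Q,G_0,G$ are positive semidefinite, and $R$ is uniformly positive definite.

**(A2)** The initial states are Gaussian, possibly degenerate. The vectors $\xi_1,\dots,\xi_N$ have a common law with mean $\hat\xi$. The laws do not depend on $N$. All initial states and Brownian motions are mutually independent.

**(A3)** The matrices $B_0,D_0^1,D_0^2,H_2,R_0$ are constant in time, $R_0>0$, and $(B_0;H_2)\ne0$.

Let $\mathbb F$ be the completed filtration generated by all initial states and Brownian motions.

**Definition 1.1.** A profile $(u_0,\dots,u_N)$ of square-integrable $\mathbb F$-progressive processes is *admissible* if each $u_i$, $i\ge1$, is progressive for the filtration generated by $\xi_i$, $W_i$ and the resulting output $Y$. It is *linear* if, in addition, for almost every $t$ all controls belong to the closed linear span of the constants, the initial states and the values of the Brownian motions.

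Linear profiles include all well-posed affine feedback laws, with any memory and any time dependence.

**Problem 1.2 (P1).** Find the infimum $V_N$ of $\mathcal J$ over admissible profiles, and compare it with the infimum $V_N^{\rm lin}$ over linear profiles.

Because the cost is common, it makes no difference whether the leader announces its strategy first or all strategies are chosen jointly.

**Definition 1.3.** Put $R_\alpha=\alpha R_0$ and $g=\|H_2R_\alpha^{-1/2}\|$. Let $\gamma$ be the least number such that

$$
|R_\alpha^{-1/2}(B_0^Tp+H_2^Tq)|^2\le\gamma^2\big(|(D_0^1)^Tp|^2+|(D_0^2)^Tp+q|^2\big)\qquad\text{for all }p\in\mathbb R^n,\ q\in\mathbb R^k, \tag{1.3}
$$

with $\gamma=\infty$ if there is none. Set $\varrho=\gamma^2/g^2$, with $\varrho=\infty$ if $g=0$.

The left side of (1.3) is the largest squared drift of $p\cdot x_0+q\cdot Y$ that a control of unit cost produces. The bracket on the right is the noise intensity of that process. Taking $p=0$ shows that $\gamma\ge g$. By (A3), $\gamma>0$. The ratio $\varrho$ does not depend on $\alpha$.

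## 2. The mean field LQ control problem for the $N$ followers

### 2.1. Completion of squares

Put $\mathbf x=(x_0;x^{(N)})$ and

$$
\mathbf A=\begin{pmatrix}A_0&C_0\\F&A+C\end{pmatrix},\quad \mathbf B_0=(B_0;0),\quad \mathbf B_1=(0;B),\quad \mathbf H=(H_0\ \ H_1).
$$

Define $\mathbf Q$ and $\mathbf q$ by

$$
\alpha|x_0-\Theta_0x^{(N)}-\eta_0|_{Q_0}^2+|(I-\Theta)x^{(N)}-\Theta_1x_0-\eta|_Q^2=|\mathbf x|_{\mathbf Q}^2+2\mathbf q\cdot\mathbf x+\text{const}.
$$

Define $\mathbf Q_T$ and $\mathbf q_T$ from the terminal costs in the same way. With $\mathbf S=\mathbf B_0R_\alpha^{-1}\mathbf B_0^T+\mathbf B_1R^{-1}\mathbf B_1^T$, the standard equations

$$
\begin{aligned}
&\dot\Pi+\Pi\mathbf A+\mathbf A^T\Pi-\Pi\mathbf S\Pi+\mathbf Q=0,&&\Pi(T)=\mathbf Q_T,\\
&\dot\pi+(\mathbf A-\mathbf S\Pi)^T\pi+\mathbf q=0,&&\pi(T)=\mathbf q_T,\\
&\dot P+PA+A^TP-PBR^{-1}B^TP+Q=0,&&P(T)=G
\end{aligned}
$$

have unique bounded solutions. Set

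$$
(K_0,k_0)=R_\alpha^{-1}\mathbf B_0^T(\Pi,\pi),\qquad (K_1,k_1)=R^{-1}\mathbf B_1^T(\Pi,\pi),\qquad K=R^{-1}B^TP .
$$

Split each follower's state and control into the average and the deviation from it. The cross terms in $\mathcal J$ sum to zero. Apply Itô's formula to $|\mathbf x|_\Pi^2+2\pi\cdot\mathbf x$ and to $|x_i-x^{(N)}|_P^2$. This gives, for every square-integrable $\mathbb F$-progressive profile,

$$
\mathcal J=V_N^c+\mathbb E\int\Big(|w|^2+|u^{(N)}+K_1\mathbf x+k_1|_R^2+\frac1N\sum_{i=1}^N|u_i-u^{(N)}+K(x_i-x^{(N)})|_R^2\Big)dt, \tag{2.1}
$$

where

$$
w=R_\alpha^{1/2}(u_0+K_0\mathbf x+k_0).
$$

The constant $V_N^c\ge0$ does not depend on the profile. It is the centralized optimum, since with full information all three squares can be made to vanish. It depends on $N$ only through covariances that are affine in $1/N$. Hence $V_N^c=V^c+O(1/N)$ for some $V^c\ge0$.

### 2.2. Reduction to a signaling problem

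Define

$$
\begin{gathered}
\Gamma=(D_0^1;0),\qquad \mathsf J=(D_0^2;0),\qquad \mathsf C=\mathbf H-H_2K_0,\qquad \mathsf D=H_2R_\alpha^{-1/2},\\
\mathsf A=\mathbf A-\mathbf B_0K_0-\mathsf J\mathsf C,\qquad \mathsf B=\mathbf B_0R_\alpha^{-1/2}-\mathsf J\mathsf D,\qquad \mathsf L=R^{1/2}K_1 .
\end{gathered}
$$

Let $\Sigma_0$ be the covariance of $(\xi_0;0)$. Then $g=\|\mathsf D\|$. After the substitution $q\mapsto q-(D_0^2)^Tp$, inequality (1.3) reads

$$
\begin{pmatrix}\mathsf B\\ \mathsf D\end{pmatrix}\begin{pmatrix}\mathsf B\\ \mathsf D\end{pmatrix}^T\le\gamma^2\begin{pmatrix}\Gamma\Gamma^T&0\\0&I\end{pmatrix}.
$$

If $\gamma<\infty$, the range of $\mathsf B$ therefore lies in that of $\Gamma$. With $\mathsf B'=\Gamma^+\mathsf B$, where $\Gamma^+$ is the pseudoinverse, we have

$$
\mathsf B=\Gamma\mathsf B',\qquad \mathsf M:=(\mathsf B';\mathsf D),\qquad\|\mathsf M\|\le\gamma. \tag{2.2}
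$$

**Problem 2.1 (P2).** A *signaling system* consists of a Brownian motion $(V,W)$ for some filtration, an initial state $h(0)\sim\mathcal N(0,\Sigma_0)$, and square-integrable progressive processes $w,b$ with

$$
dh=(\mathsf Ah+\mathsf Bw)dt+\Gamma dV,\qquad dY=(b+\mathsf Ch+\mathsf Dw)dt+dW,\qquad Y(0)=0. \tag{2.3}
$$

The process $b$ is required to be adapted to the filtration $(\mathcal Y_t)$ of $Y$. With $e(t)=h(t)-\mathbb E[h(t)\mid\mathcal Y_t]$, the cost to be minimized is

$$
\mathbb E\int(|w|^2+|\mathsf Le|^2)dt .
$$

The system is called *Gaussian* if $(h,w,Y)$ is a jointly Gaussian family.

**Proposition 2.2.** *For every $N$, the number $V_N-V_N^c$ is at least the infimum in (P2). The number $V_N^{\rm lin}-V_N^c$ is at least the infimum over Gaussian systems.*

*Proof.* Take an admissible profile and condition on the followers' data $(\xi_i,W_i)_{1\le i\le N}$. These are independent of $(\xi_0,V,W)$. For almost every value of the data, $w$ is a square-integrable progressive functional of $(\xi_0,V,W)$, and $u^{(N)}$ is adapted to $Y$.

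Equation (1.2) becomes $dY=(\mathsf C\mathbf x+\mathsf Dw-H_2k_0)dt+dW$. Eliminating $dW$ from (1.1) gives

$$
d\mathbf x=[\mathsf A\mathbf x+\mathsf Bw+(\mathsf JH_2-\mathbf B_0)k_0+\mathbf B_1u^{(N)}]dt+\Gamma dV+\mathsf JdY+(0;D)dW^{(N)} .
$$

Let $h$ solve the first equation of (2.3) with $h(0)=(\xi_0-\mathbb E\xi_0;0)$. Then $\mathbf x-h$ is adapted to $Y$. We obtain a signaling system with $b=\mathsf C(\mathbf x-h)-H_2k_0$, and it is Gaussian if the profile is linear.

The vector $u^{(N)}+K_1\mathbf x+k_1$ differs from $K_1e$ by a $\mathcal Y_t$-measurable vector. So the second square in (2.1) has conditional mean at least $\mathbb E|\mathsf Le|^2$. Drop the third square and integrate over the followers' data. ∎

The proof remains valid if the followers pool all their observations.

## 3. The optimal signaling problem for the leader

### 3.1. An information inequality

Consider, more generally,

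$$
dh=(\mathsf Ah+\psi)dt+\Gamma dV,\qquad dY=\varphi\,dt+dW,\qquad Y(0)=0, \tag{3.1}
$$

where $h(0)$ is Gaussian and $\psi,\varphi$ are arbitrary square-integrable progressive processes. In this section and in Appendix A, a hat denotes conditional expectation given $\mathcal Y_t$, and $\tilde\varphi=\varphi-\hat\varphi$. Put

$$
e=h-\hat h,\qquad \Sigma=\mathbb E[ee^T],\qquad S=\mathbb E[\varphi e^T],\qquad\mathcal K=\mathbb E[e\varphi^T\mid\mathcal Y_t].
$$

**Lemma 3.1.** *The matrix $\Xi=\mathbb E[(\mathcal K-S^T)(\mathcal K-S^T)^T]\ge0$ is integrable in time, and*

$$
\dot\Sigma=\mathsf A\Sigma+\Sigma\mathsf A^T+\mathbb E[\psi e^T+e\psi^T]+\Gamma\Gamma^T-S^TS-\Xi. \tag{3.2}
$$

*If $(h,\varphi,Y)$ is jointly Gaussian, then $\Xi=0$.*

*Proof.* The nonlinear filtering equation [8], [18, Theorem 8.1] holds for square-integrable drifts. It states that

$$
d\hat h=(\mathsf A\hat h+\hat\psi)dt+\mathcal K\,(dY-\hat\varphi\,dt),
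$$

where $Y-\int\hat\varphi\,dt$ is a $(\mathcal Y_t)$-Brownian motion. The martingale part of $\hat h$ is square integrable, so $\mathbb E\int|\mathcal K|^2dt<\infty$. Apply Itô's formula to $\Sigma=\mathbb E[hh^T]-\mathbb E[\hat h\hat h^T]$ and use $\mathbb E\mathcal K=S^T$. This gives (3.2). In the Gaussian case the conditional covariance $\mathcal K$ is deterministic. ∎

Thus $\Xi$ is the extra variance reduction caused by randomness of the filter gain. The next lemma shows that it must be paid for by the part of the drift that is not linear in $e$.

**Lemma 3.2.** *Suppose that $\psi=\Gamma\varphi_1$ with $\varphi_1$ square integrable and progressive, and that $\Sigma>0$ on $[0,T]$. Then, for every deterministic measurable matrix function $M$,*

$$
\int\operatorname{tr}(\Sigma^{-1}\Xi)\,dt\le\mathbb E\int|(\tilde\varphi_1;\tilde\varphi)-Me|^2dt. \tag{3.3}
$$

*Proof.* See Appendix A. ∎

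### 3.2. The auxiliary deterministic problem

**Problem 3.3 (P3).** Fix $c\in(0,\infty]$ and $\varepsilon>0$. Minimize

$$
I_c(\Sigma,U,\Xi)=\int\Big(\operatorname{tr}\big[\Sigma^{-1}(U^TU+c\,\Xi)\big]+\operatorname{tr}(\mathsf L\Sigma\mathsf L^T)\Big)dt
$$

over deterministic matrix functions $U\in L^2$, $0\le\Xi\in L^1$ and absolutely continuous $\Sigma>0$ satisfying

$$
\dot\Sigma=\mathsf A\Sigma+\Sigma\mathsf A^T+\mathsf BU+U^T\mathsf B^T+\Gamma\Gamma^T-(\mathsf C\Sigma+\mathsf DU)^T(\mathsf C\Sigma+\mathsf DU)-\Xi \tag{3.4}
$$

and $\Sigma(0)=\Sigma_0+\varepsilon I$. For $c=\infty$ we require $\Xi=0$ and omit $c\,\Xi$.

The problem is feasible, because $U=0$, $\Xi=0$ gives the Kalman-Bucy covariance. Denote its value by $\mathcal V_\varepsilon(c)$ and put

$$
\mathcal V(c)=\limsup_{\varepsilon\downarrow0}\mathcal V_\varepsilon(c).
$$

Both are nondecreasing in $c$. The parameter $\varepsilon$ is needed because $\Sigma_0$ is singular.

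**Proposition 3.4.** *Every Gaussian signaling system has cost at least $\mathcal V(\infty)$. If $\gamma<\infty$, every signaling system has cost at least $\mathcal V(\gamma^{-2})$.*

*Proof.* Put $U=\mathbb E[we^T]$. Then $S=\mathsf C\Sigma+\mathsf DU$. By Lemma 3.1, the triple $(\Sigma,U,\Xi)$ satisfies (3.4) with $\Sigma(0)=\Sigma_0$, but $\Sigma$ may be singular.

*Step 1: a feasible point.* Let $\Delta_\varepsilon$ solve

$$
\dot\Delta=(\mathsf A-S^T\mathsf C)\Delta+\Delta(\mathsf A-S^T\mathsf C)^T-\Delta\mathsf C^T\mathsf C\Delta,\qquad\Delta(0)=\varepsilon I .
$$

Its inverse solves a linear equation with integrable coefficients and forcing $\mathsf C^T\mathsf C\ge0$. Hence $\Delta_\varepsilon$ exists on $[0,T]$, is positive definite and is uniformly $O(\varepsilon)$. Adding this equation to (3.4) shows that $(\Sigma+\Delta_\varepsilon,U,\Xi)$ is feasible for (P3).

*Step 2: Gaussian systems.* The joint second moment matrix of $(w;e)$ is positive semidefinite. So

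$$
\operatorname{tr}[(\Sigma+\Delta_\varepsilon)^{-1}U^TU]\le\mathbb E|w|^2 .
$$

For a Gaussian system $\Xi=0$. Thus $\mathcal V_\varepsilon(\infty)$ is at most its cost plus $O(\varepsilon)$.

*Step 3: general systems.* Let $\Psi$ be the fundamental matrix of $\mathsf A$. Adjoin to the initial $\sigma$-field a vector $\zeta\sim\mathcal N(0,\delta I)$ independent of everything else. The process $h+\Psi\zeta$, with the same $Y$, is of the form (3.1). Its gain $\mathcal K$ and its matrix $\Xi$ are unchanged. Its error and error covariance are

$$
e^\delta=e+\Psi\zeta,\qquad\Sigma^\delta=\Sigma+\delta\Psi\Psi^T>0 .
$$

Apply Lemma 3.2 with $\varphi_1=\mathsf B'w$ and $M=\mathsf MU(\Sigma^\delta)^{-1}+(0;\mathsf C)$. The vector on the right of (3.3) equals

$$
\mathsf M\big(\tilde w-U(\Sigma^\delta)^{-1}e^\delta\big)-(0;\mathsf C\Psi\zeta).
$$

Since $\mathbb E[\tilde w(e^\delta)^T]=U$,

$$
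\mathbb E|\tilde w-U(\Sigma^\delta)^{-1}e^\delta|^2=\mathbb E|\tilde w|^2-\operatorname{tr}[(\Sigma^\delta)^{-1}U^TU].
$$

Using (2.2), we obtain

$$
\int\operatorname{tr}\big[(\Sigma^\delta)^{-1}(U^TU+\gamma^{-2}\Xi)\big]dt\le\mathbb E\int|w|^2dt+O(\sqrt\delta).
$$

For fixed $\varepsilon$ and all small $\delta$ we have $\Sigma^\delta\le\Sigma+\Delta_\varepsilon$. We may therefore replace $\Sigma^\delta$ by $\Sigma+\Delta_\varepsilon$ on the left and let $\delta\to0$. This shows that $\mathcal V_\varepsilon(\gamma^{-2})$ is at most the cost of the system plus $O(\varepsilon)$. Finally let $\varepsilon\downarrow0$. ∎

## 4. Convexity of the auxiliary problem

The substitution in this section follows the log-determinant formulations of [22, 23].

**Proposition 4.1.** *If $\gamma<\infty$ and $0<c\le\gamma^{-2}$, then (P3) is a convex program in $(\Sigma,U)$.*

*Proof.* Use (3.4) to eliminate $\Xi$. The constraint $\Xi\ge0$ becomes the linear matrix inequality

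$$
\begin{pmatrix}\mathsf A\Sigma+\Sigma\mathsf A^T+\mathsf BU+U^T\mathsf B^T+\Gamma\Gamma^T-\dot\Sigma&(\mathsf C\Sigma+\mathsf DU)^T\\ \mathsf C\Sigma+\mathsf DU&I\end{pmatrix}\ge0. \tag{4.1}
$$

Multiply (3.4) by $\Sigma^{-1}$, take the trace and use $\mathsf B=\Gamma\mathsf B'$. This gives

$$
\begin{aligned}
I_c={}&c\log\frac{\det(\Sigma_0+\varepsilon I)}{\det\Sigma(T)}+\int\operatorname{tr}\big[\Sigma^{-1}U^T(I-c\,\mathsf M^T\mathsf M)U\big]dt\\
&+c\int\operatorname{tr}\big[\Sigma^{-1}(\Gamma^T+\mathsf B'U)^T(\Gamma^T+\mathsf B'U)\big]dt\\
&+\int\operatorname{tr}\big[(\mathsf L^T\mathsf L-c\,\mathsf C^T\mathsf C)\Sigma-2c\,\mathsf C^T\mathsf DU+2c\,\mathsf A\big]dt .
\end{aligned}\tag{4.2}
$$

By (2.2), $I-c\,\mathsf M^T\mathsf M\ge0$. The map $(\Sigma,Z)\mapsto\operatorname{tr}(\Sigma^{-1}Z^TZ)$ is jointly convex for $\Sigma>0$, and $-\log\det$ is convex. The last line is affine. ∎

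## 5. Asymptotic social optimality

We first turn a feasible point of (P3) into decentralized strategies. Let $(\Sigma,U,\Xi)$ be feasible for $c=g^{-2}$, where $0^{-2}=\infty$. Put $\Lambda=\Sigma^{-1}\Xi\Sigma^{-1}$ and choose a unit vector $v$ with $|\mathsf Dv|=g$. Let $\chi(t)\in\mathbb R^{2n}$ have components $\sqrt2\cos(2\pi lt)$, $1\le l\le2n$. For an integer $j\ge1$ define

$$
Z_j(t)=U\Sigma^{-1}+g^{-1}v\,\chi(jt)^T\Lambda^{1/2},\qquad\mathsf C_j=\mathsf C+\mathsf DZ_j. \tag{5.1}
$$

The second term of $Z_j$ is omitted if $g=0$.

Every agent computes from $Y$ the process $\check{\mathbf x}$ defined by

$$
\begin{gathered}
d\check{\mathbf x}=[\mathbf A\check{\mathbf x}+\mathbf B_0\check u_0+\mathbf B_1\check u]dt+(\mathsf J+\Sigma\mathsf C_j^T)\big(dY-[\mathbf H\check{\mathbf x}+H_2\check u_0]dt\big),\\
\check u_0=-K_0\check{\mathbf x}-k_0,\qquad\check u=-K_1\check{\mathbf x}-k_1,\qquad\check{\mathbf x}(0)=(\mathbb E\xi_0;\hat\xi).
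\end{gathered}
$$

Follower $i$ also computes $z_i$ from $dz_i=(A-BK)z_idt+DdW_i$, $z_i(0)=\xi_i-\hat\xi$. The strategies are

$$
u_0=-K_0\mathbf x-k_0+R_\alpha^{-1/2}Z_j(\mathbf x-\check{\mathbf x}),\qquad u_i=\check u-Kz_i. \tag{5.2}
$$

The leader uses only $x_0$, $x^{(N)}$ and $Y$. Since $Z_j\in L^2$, the closed loop is a linear equation with integrable drift coefficients and square-integrable diffusion coefficients. It defines an admissible linear profile.

**Proposition 5.1.** *The profile (5.2) satisfies*

$$
\limsup_{j\to\infty}\lim_{N\to\infty}(\mathcal J-V_N^c)\le I_{g^{-2}}(\Sigma,U,\Xi).
$$

*Proof.* We have $x_i-x^{(N)}=z_i-z^{(N)}$, so the third square in (2.1) vanishes. Moreover,

$$
w=Z_j(\mathbf x-\check{\mathbf x}),\qquad u^{(N)}+K_1\mathbf x+k_1=K_1(\mathbf x-\check{\mathbf x})-Kz^{(N)} .
$$

Subtracting the equations for $\mathbf x$ and $\check{\mathbf x}$ gives $\mathbf x-\check{\mathbf x}=e^\circ+e^N$, where

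$$
de^\circ=(\mathsf A+\mathsf BZ_j-\Sigma\mathsf C_j^T\mathsf C_j)e^\circ dt+\Gamma dV-\Sigma\mathsf C_j^TdW,\qquad e^\circ(0)=(\xi_0-\mathbb E\xi_0;0).
$$

The remainder $e^N$ is driven linearly by $\xi^{(N)}-\hat\xi$, $z^{(N)}$ and $W^{(N)}$. It is centered and independent of $e^\circ$. For fixed $j$, its variance is $O(1/N)$ uniformly in time. Therefore

$$
\mathcal J-V_N^c=\int\operatorname{tr}\big[(Z_j^TZ_j+\mathsf L^T\mathsf L)M_j\big]dt+O(1/N), \tag{5.3}
$$

where $M_j=\mathbb E[e^\circ(e^\circ)^T]$ solves

$$
\dot M_j=\mathsf A_jM_j+M_j\mathsf A_j^T+\Gamma\Gamma^T+\Sigma\mathsf C_j^T\mathsf C_j\Sigma,\qquad M_j(0)=\Sigma_0,
$$

with $\mathsf A_j=\mathsf A+\mathsf BZ_j-\Sigma\mathsf C_j^T\mathsf C_j$.

Over one period, $\chi$ has mean zero and $\chi\chi^T$ has mean $I$. Put $Z=U\Sigma^{-1}$. The Riemann-Lebesgue lemma gives, weakly in $L^1$,

$$
Z_j\rightharpoonup Z,\qquad Z_j^TZ_j\rightharpoonup Z^TZ+g^{-2}\Lambda,\qquad\mathsf C_j^T\mathsf C_j\rightharpoonup(\mathsf C+\mathsf DZ)^T(\mathsf C+\mathsf DZ)+\Lambda .
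$$

These sequences are dominated by one integrable function. By Gronwall's inequality and the Arzelà-Ascoli theorem, $M_j$ converges uniformly to the solution $M$ of the limiting linear equation.

By (3.4), $\Sigma$ solves that same equation, with $\Sigma(0)\ge M(0)$. Hence $M\le\Sigma$. The limit of the integral in (5.3) is therefore at most

$$
\int\operatorname{tr}[(Z^TZ+g^{-2}\Lambda+\mathsf L^T\mathsf L)\Sigma]dt=I_{g^{-2}}(\Sigma,U,\Xi).\qquad∎
$$

We can now give the main results.

**Theorem 5.2.** *Assume (A1)–(A3).*

*(i) The linear optimum satisfies*

$$
\lim_{N\to\infty}V_N^{\rm lin}=V^c+\mathcal V(g^{-2}),\qquad\mathcal V(g^{-2})=\lim_{\varepsilon\downarrow0}\mathcal V_\varepsilon(g^{-2}).
$$

*(ii) If $\varrho<\infty$, then for every $N$,*

$$
V_N-V_N^c\ \ge\ \mathcal V(\gamma^{-2})\ \ge\ \varrho^{-1}\mathcal V(g^{-2}).
$$

*In particular, $\lim_NV_N^{\rm lin}\le\varrho\liminf_NV_N$.*

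*(iii) If $\varrho=1$, then*

$$
\lim_{N\to\infty}V_N=\lim_{N\to\infty}V_N^{\rm lin}=V^c+\lim_{\varepsilon\downarrow0}\mathcal V_\varepsilon(g^{-2}),
$$

*where $\mathcal V_\varepsilon(g^{-2})$ is the value of the convex program (4.1)–(4.2). A sequence of profiles of the form (5.2) is asymptotically optimal among all admissible profiles.*

*Proof.* Propositions 2.2 and 3.4 give, for every $N$,

$$
\mathcal V(g^{-2})\le\mathcal V(\infty)\le V_N^{\rm lin}-V_N^c .
$$

Proposition 5.1 gives

$$
\limsup_{N\to\infty}(V_N^{\rm lin}-V_N^c)\le\inf_{\varepsilon>0}\mathcal V_\varepsilon(g^{-2})\le\mathcal V(g^{-2}).
$$

Together these prove (i).

The first inequality in (ii) follows from Propositions 2.2 and 3.4. The second follows from $I_{g^{-2}}\le\varrho I_{\gamma^{-2}}$. The last assertion of (ii) uses $V^c\ge0$ and $\varrho\ge1$.

For (iii), combine (i), (ii), Proposition 4.1 and the inequality $V_N\le V_N^{\rm lin}$. The sequence of profiles is obtained from Proposition 5.1 by a diagonal choice of $\varepsilon$, of the feasible point and of $j$. ∎

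If $D=0$ and the followers' initial states are deterministic, the error term in (5.3) vanishes. The theorem then holds for every $N$ without a limit in $N$. In particular, it applies to a team with two controllers. For $1<\varrho<\infty$, the proof also shows that the factor $\varrho$ is achieved by inserting near-minimizers of the convex program with $c=\gamma^{-2}$ into (5.2).

**Theorem 5.3.** *Fix $T$, $\alpha$ and matrices $B_0,D_0^1,D_0^2,H_2,R_0$ satisfying (A3), with $\varrho>1$. For every $\varrho'<\varrho$, the remaining data can be chosen so that (A1)–(A2) hold and*

$$
\inf_NV_N^{\rm lin}>\varrho'\sup_NV_N .
$$

*The only time-dependent coefficients needed are $A_0$ and $H_0$, and they are piecewise constant.*

*Proof.* See Appendix B. ∎

The two theorems show that $\varrho$ is exactly the worst-case price of linearity. Linear strategies are asymptotically optimal for every choice of the remaining data if and only if $\varrho=1$.

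## 6. Examples

**Example 6.1 (Leading by example).** Write $x_0=(x^{\rm pub};x^{\rm hid})$. Suppose that the leader's control enters only $x^{\rm pub}$, through a constant matrix $B^{\rm pub}\neq0$. Let $x^{\rm pub}$ have a deterministic initial value and noise $D^{\rm pub}dW$, with $D^{\rm pub}$ constant and invertible. Let $x^{\rm hid}$ be driven by $V$.

The followers observe $x^{\rm pub}$, so we take $Y=(D^{\rm pub})^{-1}(x^{\rm pub}-x^{\rm pub}(0))$. Then $B_0=D_0^2H_2$, so $\mathsf B=0$ and $\varrho=1$. Theorem 5.2(iii) solves the limiting problem in every dimension, whatever the drift couplings and the cost weights are.

**Example 6.2 (A threshold).** Let $x_0$ and $Y$ be scalar, with $R_\alpha=I$, $D_0^1=\sigma>0$ and $D_0^2=0$. Suppose that the leader has two controls, with $B_0=(b\ \ 0)$ and $H_2=(0\ \ a)$, $a\ne0$. The first moves the hidden state, and the second is a pure message. Then

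$$
\varrho=\max\{1,\ b^2/(\sigma^2a^2)\}.
$$

Linear strategies are asymptotically optimal for all remaining data exactly when $|a|\ge|b|/\sigma$.

If a single control plays both roles, with $B_0=b$ and $H_2=a$, then $\varrho=1+b^2/(\sigma^2a^2)$. For $a=0$ and $b\ne0$ the price is infinite, as in Witsenhausen's problem [19].

## 7. Conclusion

For a mean field LQ team with a fully informed leader, we have identified the exact worst-case loss of linear strategies under (A1)–(A3). When that loss is absent, we have solved the limiting signaling problem over all nonlinear strategies.

Three questions are not settled here. As in [11], the followers observe their own noise. Observing their own states would give them further private information about the leader. Also, we obtain no rate in $N$ that is uniform in the modulation, and the infima need not be attained. Finally, we do not know whether the factor $\varrho$ is approached by examples with time-invariant coefficients.

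## Appendix A. Proof of Lemma 3.2

We use two standard facts about the mutual information $\mathcal I$.

**(F1)** Let $\vartheta$ be Gaussian with covariance $\Sigma_\vartheta>0$. Suppose that an estimator of $\vartheta$ based on $\mathcal Z$ has error second moment matrix $E>0$. Then

$$
2\,\mathcal I(\vartheta;\mathcal Z)\ge\log\det\Sigma_\vartheta-\log\det E .
$$

This follows from the maximal entropy property of Gaussian laws.

**(F2)** Let $\mathcal Z$ be a Brownian motion plus $\int\beta\,dt$, with $\beta$ progressive and square integrable. Let $\vartheta$ be measurable at time $0$. Then, for every $\beta'$ adapted to $\mathcal Z$,

$$
2\,\mathcal I(\vartheta;\mathcal Z)\le\mathbb E\int|\beta-\beta'|^2dt .
$$

This is the bound for the white Gaussian channel with feedback [16]. To see it in this form, let $\beta^{\mathcal Z}$ be the projection of $\beta$ on the filtration of $\mathcal Z$. The law of $\mathcal Z$ has relative entropy $\frac12\mathbb E\int|\beta^{\mathcal Z}|^2dt$ with respect to Wiener measure [7], [18, Chapter 7]. Its conditional law given $\vartheta$ has mean relative entropy at most $\frac12\mathbb E\int|\beta|^2dt$. The mutual information is the difference of the two entropies, so it is at most $\frac12\mathbb E\int|\beta-\beta^{\mathcal Z}|^2dt$.

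The idea of the proof is to treat a suitably shifted plant noise as a second channel. The shift is suggested by the time reversal of the Gaussian model [7]. Drift representations of entropy are used for other inequalities in [17].

Put

$$
S_1=\mathbb E[\varphi_1e^T],\qquad\theta_1=\tilde\varphi_1-S_1\Sigma^{-1}e,\qquad\theta=\tilde\varphi-S\Sigma^{-1}e .
$$

Then $\mathbb E[\theta_1e^T]=0$ and $\mathbb E[\theta e^T]=0$. Thus $(\theta_1;\theta)$ is the least squares residual, and it suffices to prove

$$
\int\operatorname{tr}(\Sigma^{-1}\Xi)dt\le\mathbb E\int(|\theta_1|^2+|\theta|^2)dt. \tag{A.1}
$$

Define the deterministic square-integrable matrix function $\Phi=(S_1+\Gamma^T)\Sigma^{-1}$ and the process

$$
V^*(t)=V(t)+\int_0^t(\tilde\varphi_1-\Phi e)ds=V(t)+\int_0^t(\theta_1-\Gamma^T\Sigma^{-1}e)ds .
$$

We bound $\mathcal I=\mathcal I(h(0);(V^*,Y))$ from both sides.

*Upper bound.* Apply (F2) to $\mathcal Z=(V^*;Y)$ with $\beta'=(0;\hat\varphi)$. By orthogonality,

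$$
2\,\mathcal I\le\int\Big(\mathbb E|\theta_1|^2+\operatorname{tr}(\Gamma^T\Sigma^{-1}\Gamma)+\mathbb E|\theta|^2+\operatorname{tr}(S\Sigma^{-1}S^T)\Big)dt. \tag{A.2}
$$

*Lower bound.* In terms of $V^*$, the state equation reads

$$
dh=(\mathsf A+\Gamma\Phi)h\,dt+\Gamma(\hat\varphi_1-\Phi\hat h)dt+\Gamma dV^* .
$$

The last two terms are determined by $(V^*,Y)$, and so is $\hat h(T)$. Let $\Psi_*$ be the fundamental matrix of $\mathsf A+\Gamma\Phi$ at time $T$. By variation of constants,

$$
e(T)=\Psi_*\big(h(0)-h_*\big),
$$

where $h_*$ is a measurable function of $(V^*,Y)$. Hence $h_*$ estimates $h(0)$ with error second moment $\Psi_*^{-1}\Sigma(T)\Psi_*^{-T}$. Fact (F1) and Liouville's formula give

$$
2\,\mathcal I\ge\log\frac{\det\Sigma(0)}{\det\Sigma(T)}+2\int\operatorname{tr}(\mathsf A+\Gamma\Phi)dt .
$$

On the other hand, (3.2) gives

$$
\frac d{dt}\log\det\Sigma=2\operatorname{tr}(\mathsf A+\Gamma S_1\Sigma^{-1})+\operatorname{tr}(\Gamma^T\Sigma^{-1}\Gamma)-\operatorname{tr}(S\Sigma^{-1}S^T)-\operatorname{tr}(\Sigma^{-1}\Xi).
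$$

Substituting this identity, we obtain

$$
2\,\mathcal I\ge\int\Big(\operatorname{tr}(\Gamma^T\Sigma^{-1}\Gamma)+\operatorname{tr}(S\Sigma^{-1}S^T)+\operatorname{tr}(\Sigma^{-1}\Xi)\Big)dt. \tag{A.3}
$$

Comparing (A.2) with (A.3) proves (A.1). ∎

## Appendix B. Proof of Theorem 5.3

The construction adapts the quantization idea of [19, 25]. The leader first makes the fractional part of a hidden coordinate known to high precision. A short and coarse observation then reveals its integer part.

**Step 1: choice of a direction.** We may assume $\varrho'\ge1$. Choose $\gamma'\in(g,\gamma)$ and $\lambda\in(0,1)$ such that

$$
\gamma'^2>\varrho'g_\lambda^2,\qquad g_\lambda^2:=(1+\lambda)g^2+\lambda .
$$

For $p\in\mathbb R^n$ put

$$
\beta=R_\alpha^{-1/2}(B_0-D_0^2H_2)^Tp,\qquad\sigma=|(D_0^1)^Tp| .
$$

By the definition of $\gamma$, there are $p,q$ such that $a=\beta+\mathsf D^Tq$ satisfies $|a|^2>\gamma'^2(\sigma^2+|q|^2)$. Since $\gamma'>g$, we have $p\ne0$.

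Put $\upsilon=-a/\gamma'^2$. Then

$$
-2\beta\cdot\upsilon-2q\cdot\mathsf D\upsilon=2\gamma'^2|\upsilon|^2>\gamma'^2|\upsilon|^2+\sigma^2+|q|^2 .
$$

Consequently

$$
\nu:=|\mathsf D\upsilon|^2-2\beta\cdot\upsilon-\sigma^2>\gamma'^2|\upsilon|^2+|\mathsf D\upsilon+q|^2\ge\gamma'^2|\upsilon|^2>0. \tag{B.1}
$$

After rescaling $(p,q)$, we may assume that $\nu=1/T$.

**Step 2: the model.** For large $\ell$ put

$$
\tau=\ell^{-2},\qquad t_1=T-2\tau,\qquad t_0=t_1-T(\tfrac14-\tfrac1\ell),\qquad\kappa(t)=\frac{\log\ell}{\sqrt\tau}\mathbf 1_{[t_1,t_1+\tau]}(t).
$$

Let $f\in\mathbb R^k$ be a unit vector and let $\iota$ be the first basis vector of $\mathbb R^n$. Choose

$$
H_0=\kappa fp^T,\qquad A_0=D_0^2H_0,\qquad G=\ell\,\iota\iota^T,\qquad\hat\Theta_1=\iota p^T,\qquad R=rI,
$$

where $r>0$ is fixed in Step 3. Let $B_{11}=1$ be the only nonzero entry of $B$. Let $\xi_0$ be centered, with $\operatorname{Var}(p\cdot\xi_0)=\exp((\log\ell)^3)$. All other free data, including $D$ and the $\xi_i$, are zero.

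In this appendix write $w=R_\alpha^{1/2}u_0$. Then

$$
\mathcal J=\mathbb E\int|w|^2dt+\frac1N\sum_{i=1}^N\mathbb E\Big[r\int|u_i|^2dt+\ell\,|\iota\cdot x_i(T)-p\cdot x_0(T)|^2\Big].
$$

Define $z=p\cdot(x_0-D_0^2Y)$ and $Y'=Y-\int_0^\cdot\kappa\,(p\cdot D_0^2Y)f\,dt$. The processes $Y$ and $Y'$ generate the same filtration, and

$$
dz=\beta\cdot w\,dt+p\cdot D_0^1dV,\qquad dY'=(\kappa zf+\mathsf Dw)dt+dW. \tag{B.2}
$$

**Step 3: a nonlinear profile.** Let $[x]=\lfloor x+\frac12\rfloor$. For $t\in[t_0,t_1]$ put

$$
s(t)=\tfrac14-\nu(t-t_0),\qquad\omega(t)=\mathsf D\upsilon\cdot(Y'(t)-Y'(t_0)),\qquad\epsilon(t)=z(t)-[z(t_0)]-\omega(t).
$$

Note that $s(t_1)=1/\ell$. The leader uses $w=\upsilon\epsilon/s$ on $[t_0,t_1]$ and $w=0$ elsewhere.

By (B.2), $\mu=\mathbb E\epsilon^2$ solves

$$
\dot\mu=2(\beta\cdot\upsilon-|\mathsf D\upsilon|^2)\mu/s+\sigma^2+|\mathsf D\upsilon|^2,\qquad\mu(t_0)\le\tfrac14 .
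$$

By the definition of $\nu$, the function $s$ solves the same equation. Hence $\mu\le s$. Using (B.1), we get

$$
\mathbb E\,\epsilon(t_1)^2\le\frac1\ell,\qquad\mathbb E\int|w|^2dt\le\frac{|\upsilon|^2}{\nu}\log\frac\ell4\le\frac{\log\ell}{\gamma'^2}.
$$

At time $T-\tau$ the followers know

$$
O=\frac{f\cdot(Y'(t_1+\tau)-Y'(t_1))}{\sqrt\tau\log\ell}=z(t_1)+\zeta,
$$

where $\zeta$ is centered Gaussian with variance $(\log\ell)^{-2}+\sigma^2\tau/3$. They form the estimate $\check z=\omega(t_1)+[O-\omega(t_1)]$. Its error is

$$
z(t_1)-\check z=\epsilon(t_1)-[\epsilon(t_1)+\zeta].
$$

Since $|[x]|\le2|x|\mathbf 1_{\{|x|\ge1/2\}}$, we have

$$
|z(t_1)-\check z|\le5|\epsilon(t_1)|+4|\zeta|\mathbf 1_{\{|\zeta|\ge1/4\}} .
$$

The Gaussian tail bound gives $\ell\,\mathbb E|z(t_1)-\check z|^2\le50+o(1)$ as $\ell\to\infty$.

Each follower stays at zero until $T-\tau$. It then moves its first coordinate at constant speed to $\check z+p\cdot D_0^2Y(T-\tau)$. The remaining noise adds $O(\ell\tau)$ to the terminal cost. The target of this motion is square integrable and depends on neither $r$ nor $N$. Choose $r$ so small that the motion costs at most $1$. Then

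$$
\sup_NV_N\le\gamma'^{-2}\log\ell+O(1). \tag{B.3}
$$

**Step 4: all linear profiles.** Take a linear profile and condition on the followers' noises. Let $e=z-\mathbb E[z\mid\mathcal Y_t]$, $\Sigma=\mathbb Ee^2$ and $\mathcal P(t)=\mathbb E|w(t)|^2$. The conditional cost is at least

$$
\int\mathcal P\,dt+\ell\,\Sigma(T).
$$

Suppose that this quantity is at most $(\log\ell)^2$. Otherwise the lower bound proved below already holds for large $\ell$.

Lemma 3.1, applied to (B.2), gives

$$
\dot\Sigma=2\beta\cdot U+\sigma^2-|\kappa\Sigma f+\mathsf DU|^2,\qquad U=\mathbb E[we],\qquad|U|^2\le\Sigma\mathcal P .
$$

As long as $\Sigma>0$, the function $y=1/\Sigma$ therefore satisfies

$$
\dot y\le2|\beta|\sqrt{\mathcal P}\,y^{3/2}+(\kappa+g\sqrt{\mathcal Py})^2\le\big(g_\lambda^2\mathcal P+|\beta|^2y/\lambda\big)y+2\kappa^2/\lambda. \tag{B.4}
$$

On $[0,t_1)$ we have $\kappa=0$. While $y\le1$ on this interval, Gronwall's inequality gives

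$$
y\le\exp\big(-(\log\ell)^3+g_\lambda^2(\log\ell)^2+|\beta|^2T/\lambda\big).
$$

The right side is less than $1$ for large $\ell$. So $y<1$ on $[0,t_1]$.

Since $\ell\,\Sigma(T)\le(\log\ell)^2$, the function $y$ reaches the level $y_*=\ell/(\log\ell)^2$ at a first time in $(t_1,T]$. Apply Gronwall's inequality to (B.4) between $t_1$ and that time. Using $\int\kappa^2dt=(\log\ell)^2$, we obtain

$$
y_*\le\Big(1+\frac{2(\log\ell)^2}{\lambda}\Big)\exp\Big(g_\lambda^2\int\mathcal P\,dt+\frac{2\tau|\beta|^2y_*}{\lambda}\Big).
$$

Because $\tau y_*\to0$, it follows that

$$
g_\lambda^2\int\mathcal P\,dt\ge\log\ell-4\log\log\ell-O(1).
$$

The constants do not depend on the profile, on the followers' noises, on $r$ or on $N$. Hence

$$
\inf_NV_N^{\rm lin}\ge(1-o(1))\,g_\lambda^{-2}\log\ell. \tag{B.5}
$$

Since $\gamma'^2>\varrho'g_\lambda^2$, inequalities (B.3) and (B.5) prove the theorem for large $\ell$. ∎
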